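# A Direct Proof of the Completeness of Two-Stage Ternary Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider ternary (three-outcome) tests, which Bhadane, Mooij, Boeken and Zoeter (2026) proposed for partially-identifiable causal queries. Their main theorem characterizes topologically when a consistent ternary test with column-wise error control exists, and shows that two binary tests in sequence always suffice. Its proof combines three characterizations of binary testability with a case analysis. We give a short, self-contained proof under the same assumptions. One test covers all cases: list closed sets that exhaust the hypotheses, and report the hypothesis of the first set that lies near the empirical measure. The converse follows from a continuity property that we prove in a few lines. Only Hoeffding's inequality and textbook measure theory and topology are used.

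## 1 Introduction

Two causal models can disagree on a binary query and still generate the same observational data. The sets $H^0$ and $H^1$ of distributions compatible with the two answers then overlap, and a test has three regions to choose from:

$$R_0 \triangleq H^0\setminus H^1,\qquad R_1 \triangleq H^1\setminus H^0,\qquad R_2 \triangleq H^0\cap H^1 .$$

Bhadane et al. (2026, Theorem 11) determine, under a compactness assumption, when this choice can be made consistently and with uniform error control on prescribed regions. The prescribed regions must be closed, and the others must be $F_\sigma$ (countable unions of closed sets). They also show that the test can then be assembled from two binary tests.

Their proof starts from three characterizations of binary testability, derived from Theorems 4.1, 4.3 and 4.4 of Ermakov (2017). Those theorems rest in turn on reductions between different notions of consistency and on a result of Le Cam and Schwartz (1960). The proof then tracks how the errors of two binary tests combine, and chooses a combination according to the number of prescribed regions.

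In this work, we build the ternary test first and read the binary tests off it. The test is uniformly consistent on each set in a countable list of closed sets. It is therefore consistent if the list covers the regions, and it controls the errors on a closed region if that region is in the list. No binary testability theorem, error table or case distinction is needed, and weak and strong consistency are handled together. The result is Theorem 8.

### 1.1 Related Work

We know of no proof of the theorem other than the original one, but the devices we use are classical. Choosing the first hypothesis in a list that fits the data is identification by enumeration (Gold, 1967). Statistical versions with shrinking tolerances appear in Cover (1973), Dembo and Peres (1994) and Kulkarni and Zeitouni (1995). The closest precedent is Dembo and Peres (1994), to whom the $F_\sigma$ criterion for two hypotheses is due. Both our test and our use of pointwise limits of continuous functions follow their line of thought. Uniform consistency for hypotheses at positive distance goes back to Hoeffding and Wolfowitz (1958).

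Genin and Kelly (2017, Theorem 4.3) obtain the $F_\sigma$ criterion for countable partitions, using tests whose decision regions are continuity sets. Boeken et al. (2026) characterize consistency and error control for two hypotheses, using tests with open decision regions. The theorem considered here concerns arbitrary measurable tests.

Our two preliminary propositions are also known, and we prove both. The agreement of the weak and setwise topologies on setwise compact sets is in Gänssler (1971). The continuity of $P\mapsto P^n$ on such sets is due to Le Cam and Schwartz (1960). We obtain it from the usual argument for Fatou's lemma with varying measures (Royden, 1968; Serfozo, 1982). Our contribution is the observation that these facts and a single enumeration test give the whole theorem.

## 2 Preliminaries

Let $\mathcal X$ be a separable metric space and $\mathcal P(\mathcal X)$ its set of Borel probability measures. The *setwise topology* is the coarsest topology that makes $P\mapsto P(B)$ continuous for every Borel set $B$. By uniform approximation with simple functions, it makes $P\mapsto\int g\,dP$ continuous for every bounded measurable $g$. In particular, it is finer than the weak topology.

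Fix $H^0,H^1\subseteq\mathcal P(\mathcal X)$. As in Bhadane et al. (2026), we assume throughout that

$$W\triangleq H^0\cup H^1 \text{ is compact in the setwise topology.}$$

The regions $R_0,R_1,R_2$ partition $W$.

Let $B_1,B_2,\dots$ list a countable base of $\mathcal X$ that is closed under finite intersections, and put

$$d(P,Q)\triangleq\sup_{k\ge1}\frac{|P(B_k)-Q(B_k)|}{k}.$$

Probability measures that agree on all $B_k$ are equal by the $\pi$-$\lambda$ theorem, so $d$ is a metric on $\mathcal P(\mathcal X)$. Distances to and between sets are infima, with $\inf\emptyset=\infty$.

**Proposition 1.** *On $W$, the setwise topology, the weak topology and the topology of $d$ coincide.*

*Proof.* For fixed $Q$, the function $d(\cdot,Q)$ is a uniform limit of finite maxima of setwise continuous functions, so it is setwise continuous. Thus the topology of $d$, like the weak topology, is Hausdorff and coarser than the setwise topology. A continuous bijection from a compact space to a Hausdorff space is a homeomorphism. ∎

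Being weakly compact, $W$ is weakly closed. Hence a subset of $W$ is closed, or $F_\sigma$, in the weak topology on $\mathcal P(\mathcal X)$ exactly when it is so in the compact metric space $(W,d)$. We use these terms in either sense.

**Proposition 2.** *For every $n$ and every measurable $A\subseteq\mathcal X^n$, the map $P\mapsto P^n(A)$ is continuous on $W$.*

*Proof.* Let $P_k\to P$ in $(W,d)$. We show by induction on $n$ that $P_k^n(A)\to P^n(A)$ for all $A$. The case $n=1$ is Proposition 1. For $n>1$, write $A_x\triangleq\{y:(x,y)\in A\}$ and

$$g_m(x)\triangleq\sup_{k\ge m}P_k^{n-1}(A_x).$$

By Fubini's theorem and setwise convergence,

$$\limsup_{k}P_k^n(A)\le\lim_{k}\int g_m\,dP_k=\int g_m\,dP .$$

By the induction hypothesis, $g_m(x)\to P^{n-1}(A_x)$ for every $x$, so the right side tends to $P^n(A)$ by bounded convergence. Hence $\limsup_kP_k^n(A)\le P^n(A)$. The same bound for the complement of $A$ gives $\liminf_kP_k^n(A)\ge P^n(A)$. ∎

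Finally, let $\hat P_n$ be the empirical measure of $n$ i.i.d. observations from $P$, and put $\varepsilon_n\triangleq n^{-1/3}$. Hoeffding's (1963) inequality states that $P^n(|\hat P_n(B)-P(B)|>t)\le2e^{-2nt^2}$ for every Borel set $B$ and $t>0$. If $d(\hat P_n,P)>\varepsilon_n$, then $|\hat P_n(B_k)-P(B_k)|>\varepsilon_n$ for some $k<1/\varepsilon_n$. A union bound therefore gives, for every $P$,

$$P^n\big(d(\hat P_n,P)>\varepsilon_n\big)\le\delta_n\triangleq2n^{1/3}e^{-2n^{1/3}},\qquad\text{where }\sum_n\delta_n<\infty. \tag{1}$$

## 3 Ternary Testing

We use the notions of Bhadane et al. (2026). A *ternary test* $\phi$ is a sequence of measurable maps $\phi_n:\mathcal X^n\to\{0,1,2\}$. For $i\ne j$, it makes an *$(i,j)$-error* if it outputs $i$ when the true distribution lies in $R_j$.

**Definition 3 (Consistency).** A test is *weakly consistent* if $P^n(\phi_n=j)\to1$ for all $j$ and all $P\in R_j$. It is *strongly consistent* if, for all $j$ and all $P\in R_j$, we have $P^\infty$-almost surely $\phi_n=j$ for all large $n$.

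**Definition 4 (Error Control).** A family of tests *controls* a given set of errors if, for every choice of levels $\alpha_{ij}>0$, it has a member $\phi$ such that

$$\limsup_{n\to\infty}\ \sup_{P\in R_j}P^n(\phi_n=i)\le\alpha_{ij}$$

for all $(i,j)$ in the set. A supremum over an empty region is $0$. Such a family is also called a test, and it is consistent if all its members are.

The original definition has $\lim$ in place of $\limsup$. Our proof covers both readings: necessity uses only the $\limsup$ bound, and sufficiency produces a single test for which the limits are $0$.

### 3.1 Necessary Conditions for Testability

**Lemma 5.** *If a weakly consistent ternary test exists, then every region is $F_\sigma$. If the test also controls the $(i,j)$-error, then $R_i\cap\overline{R_j}=\emptyset$.*

*Proof.* Fix $i$ and a weakly consistent $\phi$. The functions $p_n(P)\triangleq P^n(\phi_n=i)$ are continuous on $W$ by Proposition 2. They converge to $1$ on $R_i$ and to $0$ on $W\setminus R_i$. Hence

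$$R_i=\bigcup_{N}\ \bigcap_{n\ge N}\{P\in W: p_n(P)\ge 1/2\}$$

is $F_\sigma$. For the second claim, take $\phi$ with level $\alpha_{ij}=1/2$. If $P\in\overline{R_j}$, then $p_n(P)\le\sup_{R_j}p_n$ by continuity. So $\limsup_np_n(P)\le1/2$, and $P\notin R_i$. ∎

## 4 Two-Stage Ternary Tests: Factoring a Single Test

Let $\{i,j,k\}=\{0,1,2\}$. A *two-stage ternary test* applies two binary tests to the same sample. The first decides between $R_i$ and $W\setminus R_i$, and if it decides for $R_i$ the output is $i$. Otherwise the second decides between $R_j$ and $R_k$. Choosing $i$, and which hypothesis is the null at each stage, gives the twelve designs of Bhadane et al. (2026).

**Lemma 6.** *Every ternary test $\phi$ equals a two-stage test of any given design. Under any distribution in its two hypotheses, each stage errs only on samples on which $\phi$ errs.*

*Proof.* Let the first stage decide for $R_i$ exactly when $\phi_n=i$, and the second for $R_j$ exactly when $\phi_n=j$. Their combination is $\phi_n$. If $P\in R_t$ and $\phi_n=t$, then the first stage is correct, and so is the second when $t\in\{j,k\}$. The choice of null only determines which decision is coded as $0$. ∎

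Thus each stage, as a binary test in its own right, inherits the consistency of $\phi$ and any uniform bound on the probability that $\phi$ errs.

### 4.1 Completeness of Two-Stage Tests

It remains to construct one ternary test.

**Lemma 7.** *If every region is $F_\sigma$, then there is a strongly consistent ternary test $\phi$ such that $\sup_{P\in R_j}P^n(\phi_n\ne j)\to0$ for every closed region $R_j$.*

*Proof.* Choose closed sets $F_1,F_2,\dots$ that cover $W$, and labels $\ell(m)$ with $F_m\subseteq R_{\ell(m)}$. Include each closed region itself in the list. Define

$$\phi_n\triangleq\ell(k),\qquad\text{where $k$ is the least index with } d(\hat P_n,F_k)\le\varepsilon_n,$$

and put $\phi_n\triangleq0$ if there is no such index. This is measurable, because $d(\hat P_n,F_k)$ is the infimum of the measurable functions $d(\hat P_n,Q)$ over $Q$ in a countable dense subset of $F_k$.

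Fix $m$. Disjoint compact sets are at positive distance, so there is an $N_m$ such that, for $n\ge N_m$,

$$d(F_k,F_m)>2\varepsilon_n\quad\text{for all } k\le m \text{ with } \ell(k)\ne\ell(m). \tag{2}$$

Let $n\ge N_m$ and $P\in F_m$, and suppose that $d(\hat P_n,P)\le\varepsilon_n$. Then $d(\hat P_n,F_m)\le\varepsilon_n$, so the test selects some $k\le m$. The triangle inequality gives $d(F_k,F_m)\le2\varepsilon_n$, so $\ell(k)=\ell(m)$ by (2). It follows from (1) that

$$\sup_{P\in F_m}P^n\big(\phi_n\ne\ell(m)\big)\le\delta_n\qquad\text{for all } n\ge N_m. \tag{3}$$

Every $P\in W$ lies in some $F_m$, so (3) and the Borel–Cantelli lemma give strong consistency. Every closed region is one of the $F_m$, so (3) also gives the uniform bound. ∎

**Theorem 8** (Bhadane et al., 2026, Theorem 11). *For any $I\subseteq\{R_0,R_1,R_2\}$, the following statements are equivalent, whether consistency is taken in the weak or the strong sense.*

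1. *In the weak topology on $\mathcal P(\mathcal X)$, the regions in $I$ are closed and the other regions are $F_\sigma$.*
2. *Some consistent ternary test controls every $(i,j)$-error with $i\ne j$ and $R_j\in I$.*
3. *Some consistent two-stage ternary test controls every such error.*

*Proof.* $1\Rightarrow3$: Closed sets are $F_\sigma$, so Lemma 7 gives a strongly (hence also weakly) consistent test that controls these errors. By Lemma 6, it is a two-stage test.

$3\Rightarrow2$: A two-stage test is a ternary test.

$2\Rightarrow1$: The test is weakly consistent, so every region is $F_\sigma$ by Lemma 5. If $R_j\in I$, the same lemma shows that $\overline{R_j}\subseteq W$ misses the other two regions. Hence $\overline{R_j}=R_j$. ∎

## 5 Discussion

The proof gives slightly more than the theorem states. The same test serves for every $I$ that satisfies statement 1, for all levels and for all twelve designs. Compactness is used only for Proposition 1 and for the separation in (2).

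The argument concerns existence, and evaluating the test requires an explicit $F_\sigma$ decomposition of the regions. For combining given binary tests, the error tables and guidelines of Bhadane et al. (2026) remain the relevant tools.

Those authors leave open which sets of individual errors, as opposed to whole columns of the error table, can be controlled. Lemma 5 already gives a necessary condition for each error. Appendix A, which is not needed for Theorem 8, shows that these conditions are also sufficient.

## A Cell-Wise Error Control

**Proposition 9.** *Let $E$ be a set of pairs $(i,j)$ with $i\neq j$. A consistent ternary test that controls the errors in $E$ exists if and only if every region is $F_\sigma$ and $R_i\cap\overline{R_j}=\emptyset$ for all $(i,j)\in E$. The test can be taken to be strongly consistent and two-stage.*

*Proof.* Necessity is Lemma 5. For sufficiency, define on $\mathcal P(\mathcal X)$

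$$h_i(Q)\triangleq\min\Big\{1,\ d\Big(Q,\bigcup_{j:(i,j)\in E}\overline{R_j}\Big)\Big\}.$$

Each $h_i$ is $1$-Lipschitz, is positive on $R_i$, and vanishes on $R_j$ when $(i,j)\in E$. By compactness, $\max_ih_i\ge c$ on $W$ for some $c>0$.

Call the outcome $i$ *allowed* if $h_i(\hat P_n)>\varepsilon_n$. With $\phi$ from Lemma 7, let $\psi_n\triangleq\phi_n$ if that outcome is allowed. Otherwise let $\psi_n$ be the least allowed outcome, or $0$ if there is none.

Let $P\in R_j$. On the event $d(\hat P_n,P)\le\varepsilon_n$, every $i$ with $h_i(P)>2\varepsilon_n$ is allowed, and no $i$ with $(i,j)\in E$ is allowed. Once $2\varepsilon_n<c$, some outcome is therefore allowed on this event, and $\psi_n$ makes no error in $E$. By (1), each error in $E$ then has probability at most $\delta_n$, uniformly in $P$.

Moreover, almost surely, for all large $n$ the event holds, $\phi_n=j$ and $h_j(P)>2\varepsilon_n$. For such $n$ we have $\psi_n=j$. So $\psi$ is strongly consistent, and it is two-stage by Lemma 6. ∎
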